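# Concave penalized linear discriminant analysis tuned by classification error: A fractional Brownian limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

The solution path of concave penalized linear discriminant analysis is known to contain the oracle estimator. We ask whether the classification error on a validation sample finds it. For Gaussian classes with correlated inputs and a fixed number of signals, we derive the limit laws of the number of false positives and of the excess error. For penalties of best subset type, the validation curve converges to a fractional Brownian motion with Hurst index 1/4 plus a linear drift. With $n$ training samples, $m$ validation samples and $p$ inputs, the oracle is then selected with probability tending to one if and only if $m^2(\log p)^3/n^3\to\infty$. For the smoothly clipped absolute deviation and minimax concave penalties in their sparse convex range, the probability of selecting the oracle tends to zero. Yet the probability of selecting exactly the true variables tends to a universal constant in $(0,1/2]$. For best subsets refitted after $K$-fold cross-validation, the transition occurs at $p=n^{K/3}$.

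**Keywords:** concave penalties, linear discriminant analysis, validation, oracle property, cube root asymptotics, fractional Brownian motion

## 1. Introduction

Sparse versions of Linear Discriminant Analysis (LDA) are standard tools for classification with many inputs. Mai *et al.* (2012) estimated the direction vector by $\ell_1$-penalized least squares, and Kolar and Liu (2015) sharpened the conditions for support recovery. Kwon *et al.* (2024) used concave penalties, including the Smoothly Clipped Absolute Deviation (SCAD) (Fan and Li, 2001), the Minimax Concave Penalty (MCP) (Zhang, 2010) and the Truncated $\ell_1$ Penalty (TLP) (Shen *et al.*, 2013). They proved that a suitable tuning parameter returns the oracle Least Squares Estimator (LSE).

Their simulations contain a pattern that this theorem does not explain. Tuning by classification error, rather than regression error, usually gave fewer false positives for the SCAD but more for the TLP and MCP. In some settings the count grew with the sample size.

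Existing results on validation do not describe this count. Shao (1993) and Feng and Yu (2019) obtained selection consistency for smooth losses when the validation sample dominates. Yang (2006) gave sufficient splitting conditions for choosing the better of two classifiers. Oracle inequalities (van der Vaart *et al.*, 2006; Massart, 2007) bound the cost of validation from above, here by order $(\log n/m)^{2/3}$. Exact limits are available for smooth criteria, such as the random walk laws of Woodroofe (1982) for nested models and the limiting $\ell_1$ tuning parameters studied by Zhu and Jiang (2026). We know of no such law for a sparse path tuned by classification error.

In this study, we obtain that law. It yields a necessary and sufficient condition for recovering the oracle, and it replaces the upper bound on the cost of validation by an exact limit. The cube root scale goes back to Kim and Pollard (1990) in fixed dimension. The new ingredient is the geometry of the high-dimensional path, which determines the limit process.

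Section 2 describes the procedure and Section 3 states the results. Section 4 compares them with the published simulations, and Section 5 concludes. All proofs are in the Appendix.

## 2. Sparse linear discriminant analysis

### 2.1. Model and Bayes rule

Let $Y\in\{0,1\}$ have class probabilities $\pi_0,\pi_1>0$, and let $X\mid Y=i\sim N_p(\mu_i,\Sigma)$. Put
$$\theta=\mu_1-\mu_0,\quad \bar\mu=(\mu_0+\mu_1)/2,\quad \beta^{\rm BS}=\Sigma^{-1}\theta,\quad \Delta^2=\theta^T\beta^{\rm BS},\quad \omega=1+\pi_0\pi_1\Delta^2 .$$
Let $\mathcal S$ be the support of $\beta^{\rm BS}$, with size $q\ge1$ and complement $\mathcal N$. The Bayes rule predicts 1 when
$$U=(X-\bar\mu)^T\beta^{\rm BS}+\log(\pi_1/\pi_0)\ge0 .$$
We write $g$ for the density of $U$, a mixture of two normal densities, and $g_0=g(0)$. The excess error $\mathcal E$ of a rule is its error probability, given the training sample, minus the Bayes error.

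### 2.2. Penalized estimation and validation

From $n$ training samples, compute the class sizes $n_i$, the class means $\hat\mu_i$, their difference $\hat\theta$, the pooled covariance $\hat\Sigma$ and the centered design matrix $Z$. Let $\hat\Omega=Z^TZ/n$ and
$$\hat\beta^\lambda\in\arg\min_{\|\beta\|_0\le\kappa}L_\lambda(\beta),\qquad L_\lambda(\beta)=\beta^T\hat\Omega\beta/2-\hat\theta^T\beta+\sum_jJ_\lambda(|\beta_j|).\tag{2.1}$$
The oracle LSE $\hat\beta^{\rm OR}$ equals $\hat\Omega_{\mathcal{SS}}^{-1}\hat\theta_{\mathcal S}$ on $\mathcal S$ and zero elsewhere. It estimates $\beta^{\rm OR}=\Omega^{-1}\theta=\beta^{\rm BS}/\omega$, where $\Omega={\rm Cov}(X)$. As in Mai *et al.* (2012), a direction $\beta$ predicts 1 when
$$\{x-(\hat\mu_0+\hat\mu_1)/2\}^T\beta+\log(n_1/n_0)\,\beta^T\hat\Sigma\beta/\hat\theta^T\beta\ge0 .\tag{2.2}$$

A value $\lambda$ in a deterministic grid $\Lambda$ is *admissible* if $0<\|\hat\beta^\lambda\|_0<\kappa$. Let $\hat R(\lambda)$ be the error rate of its rule on $m$ independent validation samples. Let $\hat\lambda$ minimize $\hat R$ over the admissible values, with ties broken arbitrarily. We write $\mathcal E_\lambda$ for the excess error and ${\rm FPS}_\lambda=\|\hat\beta^\lambda_{\mathcal N}\|_0$ for the number of false positives.

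## 3. Validation by classification error

### 3.1. Penalties and conditions

Let $\rho>0$ be a fixed lower bound for the eigenvalues of $\Sigma$. We consider two types of penalty.

(P1) *Best subset type:* $J_\lambda(x)=\lambda^2I(x>0)/2$.

(P2) *Continuous type:* either the SCAD, $J'_\lambda(x)=\min\{\lambda,(a\lambda-x)_+/(a-1)\}$ with $a>1+1/\rho$, or the MCP, $J'_\lambda(x)=(\lambda-x/a)_+$ with $a>1/\rho$. Put $\chi=1$ for the SCAD and $\chi=a/(a-1)$ for the MCP.

**Remark 1.** Results for (P1) also cover the MCP with $a\omega<1$ and the TLP $\lambda\min\{x,a\lambda\}$ with $2a\omega<1$. Indeed, $\max_j\hat\Omega_{jj}\le\omega+o_P(1)$, so minimizing over one coordinate shows that no $|\hat\beta_j^\lambda|$ lies in $(0,a\lambda)$. The minimizers are therefore those of (P1) with $\lambda$ rescaled. See Soubies *et al.* (2015) for such equivalences.

With $\pi=3.14\ldots$, define
$$\delta=\Big(\frac{16\sqrt{2/\pi}}{g_0m}\Big)^{1/3},\quad e_m=\frac{g_0\delta^2}{4},\quad s_n=\frac{\pi_0\pi_1n\delta^2}{\omega},\quad \ell=\log\frac p{s_n},$$
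and
$$k_n=s_n/(2\ell)\ \text{ under (P1)},\qquad k_n=s_n\ell/\chi^2\ \text{ under (P2)}.$$
We assume the following for some constants $\alpha,\epsilon\in(0,1)$ and $b>0$.

(C1) $\mathcal S$ and the law of $(X_{\mathcal S},Y)$ do not depend on $n$. Also $\Sigma_{jj}=1$ and $\max_j\sum_l|\Sigma_{jl}|^\alpha\le b$.

(C2) $n^\epsilon\le m=o(n^{3/2})$, $\;p\ge n^{1+\epsilon}m^{-2/3}$, and $\max\{k_n,1\}\log n\le\kappa\le n^{1-\epsilon}/(\log p)^2$.

(C3) $|\Lambda|\le n^b$, and $\Lambda$ meets $[\lambda,(1+bn^{-1/2})\lambda]$ for every $\lambda\in[1/n,n]$.

(C4) Under (P2), $\min_{j\in\mathcal S}|\beta_j^{\rm BS}|$ is attained at a unique $j_0$, and $|\theta_{j_0}|<|\theta_{j_1}|$ for some $j_1\in\mathcal S$.

**Remark 2.** The covariance class in (C1) is that of Bickel and Levina (2008). The simulation models of Kwon *et al.* (2024) satisfy (C1) and (C4). Writing $\asymp$ for equality of order, (C2) gives $s_n\asymp nm^{-2/3}\to\infty$ and $\ell\asymp\log p$. When $m\asymp n$, it allows $p\ge n^{1/3+\epsilon}$, with $\log p$ up to $n^{1/2-\epsilon}$ under (P1) and up to $n^{2/9-\epsilon}$ under (P2).

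### 3.2. Geometry of the solution path

The vector $V=X-\bar\mu-\theta(X-\bar\mu)^T\beta^{\rm BS}/\Delta^2$ is $N(0,\Sigma-\theta\theta^T/\Delta^2)$ and independent of $(U,Y)$. If $\theta^T\beta>0$, multiplying (2.2) by $\Delta^2/\theta^T\beta$ puts it in the form
$$U+h(\beta)\ge0,$$
where $h(\beta)$ is an affine function of $V$. Write $h_\lambda=h(\hat\beta^\lambda)$. For such functions, $\mathbf E$ and the $L^2$ norm $\|\cdot\|$ are taken given the training sample. For vectors, $\|\cdot\|$ is the Euclidean norm.

The limit of the path is described by an index set $\mathcal U$ and a squared distance $D$. Under (P1), suppose that $k_n\to k\in[0,\infty]$ and put $D(u,u')=|u-u'|$. Let $\mathcal U$ be $\{0\}$ if $k=0$, $\{0,1/k,2/k,\ldots\}$ if $0<k<\infty$, and $[0,\infty)$ if $k=\infty$. Under (P2), put $\mathcal U=\mathbb R$ and
$$D(u,u')=\begin{cases}(\sqrt{|u|}-\sqrt{|u'|})^2,&u\le u'\le0,\\ |u|+u',&u\le0\le u',\\ u'-u-u\log(u'/u),&0<u\le u'.\end{cases}\tag{3.1}$$
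This is the squared distance on a ray joined orthogonally to the curve $u\mapsto\{\log(u/\cdot)\}_+/\sqrt2$ in $L^2(0,\infty)$.

In both cases, Lévy's Brownian motion on Hilbert space provides a centered Gaussian process with
$$\mathbb B(0)=0,\qquad \mathbf E\{\mathbb B(u)-\mathbb B(u')\}^2=D(u,u')^{1/2}.$$
Under (P1), $\mathbb B$ is fractional Brownian motion with Hurst index $1/4$.

Call an admissible $\lambda$ *near* if $\mathcal E_\lambda\le\delta^2(\log n)^{0.7}$. Below, $c$ and $C$ are positive constants that may change from line to line.

**Lemma 1.** *Assume (C1)–(C4). With probability tending to one, the training sample determines a set $\Lambda^*$ of admissible values and labels $u_\lambda$, $\lambda\in\Lambda^*$, with $|u_\lambda|\le(\log n)^3$ and the following properties.*

*(a) $\Lambda^*$ contains every near value, and a value $\lambda_0$ with $\hat\beta^{\lambda_0}=\hat\beta^{\rm OR}$ and $u_{\lambda_0}=0$. Also $\|h_{\lambda_0}\|+\max_{\Lambda^*}|\mathbf Eh_\lambda|=o_P(\delta)$.*

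*(b) For $\lambda,\lambda'\in\Lambda^*$,*
$$\|h_\lambda-h_{\lambda'}\|/\delta\le C|u_\lambda-u_{\lambda'}|^{1/2}+n^{-c},\qquad \|h_\lambda-h_{\lambda_0}\|/\delta\ge c|u_\lambda|^{1/2}-n^{-c}.$$

*(c) Each $u\in\mathcal U$ is within $o_P(1)$ of a label. Uniformly over labels in a bounded set, ${\rm dist}(u_\lambda,\mathcal U)=o_P(1)$ and $\|h_\lambda-h_{\lambda'}\|^2/\delta^2=D(u_\lambda,u_{\lambda'})+o_P(1)$.*

*(d) Every fit indexed by $\Lambda^*$ selects all of $\mathcal S$. Under (P1), ${\rm FPS}_\lambda=k_nu_\lambda$. Under (P2), ${\rm FPS}_\lambda=0$ if $u_\lambda<0$, and ${\rm FPS}_\lambda/k_n=(u_\lambda)_++o_P(1)$ uniformly over bounded labels.*

Let $\lambda(u)\in\Lambda^*$ have a label closest to $u$.

**Lemma 2.** *Assume (C1)–(C4). Then*
$$\{\hat R(\lambda(u))-\hat R(\lambda_0)\}/e_m\ \Rightarrow\ \mathbb B(u)+|u|$$
*in the uniform norm on bounded subsets of $\mathcal U$. The limit has almost surely a unique minimizer $\tau\in\mathcal U$. Moreover, $\mathbf P(\hat\lambda\in\Lambda^*)\to1$, $u_{\hat\lambda}\Rightarrow\tau$, and $\mathcal E_{\hat\lambda}/e_m=|u_{\hat\lambda}|+o_P(1)$.*

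**Remark 3.** The index $1/4$ comes from two square roots. False positives enter in nearly orthogonal directions, so fits with $i$ and $j$ of them are at distance proportional to $|i-j|^{1/2}$. The difference of their error counts has standard deviation proportional to the square root of that distance.

### 3.3. Limit theorems

#### 3.3.1. Hold-out validation

**Theorem 1.** *Assume (P1) and (C1)–(C3).*

*(a) If $k_n\to\infty$, then*
$$\big({\rm FPS}_{\hat\lambda}/k_n,\ \mathcal E_{\hat\lambda}/e_m\big)\Rightarrow(\tau,\tau),\qquad \tau=\arg\min_{u\ge0}\{\mathbb B(u)+u\},$$
*and $\tau>0$ almost surely.*

*(b) If $k_n\to k\in(0,\infty)$, then ${\rm FPS}_{\hat\lambda}\Rightarrow\arg\min_{j=0,1,\ldots}\{\mathbb B(j)+k^{-3/4}j\}$.*

*(c) Whether or not $k_n$ converges,*
$$\mathbf P(\hat\beta^{\hat\lambda}=\hat\beta^{\rm OR})\to1\quad\text{if and only if}\quad m^2(\log p)^3/n^3\to\infty .$$

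**Theorem 2.** *Assume (P2) and (C1)–(C4), and let $\tau$ minimize $\mathbb B(u)+|u|$ over $\mathbb R$ for the process defined by (3.1). Then*
$$\big({\rm FPS}_{\hat\lambda}/k_n,\ \mathcal E_{\hat\lambda}/e_m\big)\Rightarrow(\tau_+,|\tau|).$$
*Furthermore,*
$$\mathbf P(\hat\beta^{\hat\lambda}=\hat\beta^{\rm OR})\to0,\qquad \mathbf P({\rm supp}\,\hat\beta^{\hat\lambda}=\mathcal S)\to\varpi:=\mathbf P(\tau<0)\in(0,1/2].$$

The constant $\varpi$ does not depend on $\Sigma$, the means, the class probabilities, the penalty in (P2), or the growth of $m$ and $p$.

**Remark 4.** Suppose that $m\asymp n$.

(a) Under (P1), validation recovers the oracle exactly when $\log p\gg n^{1/3}$. Additional noise variables help, because they make the first false positive more harmful and so easier to reject.

(b) For polynomial $p$, the number of false positives has order $n^{1/3}/\log n$ under (P1). Under (P2) it is either zero or of order $n^{1/3}\log n$. The excess error has exact order $n^{-2/3}$, although the path contains a rule with excess error $O_P(1/n)$.

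(c) In the same range, (P2) selects the true model with positive limiting probability and (P1) does not. It does so when validation prefers a fit in which the weakest signal is slightly shrunk.

#### 3.3.2. Cross-validation

Fix $K\ge2$, split $Km$ observations into $K$ equal folds, and put $n=(K-1)m$. Choose $\lambda$ to minimize the sum of the $K$ validation error rates, among values admissible in every fold. Then solve (2.1) on all the observations with this $\lambda$.

**Theorem 3.** *Assume (P1), (C1)–(C3), and $\log p/\log n\to\zeta\in(1/3,\infty)$. If $\zeta>K/3$, the refitted direction equals the oracle LSE of the full sample with probability tending to one. If $\zeta<K/3$, it has $n^{(K/3-\zeta)/(K-1)+o_P(1)}$ false positives.*

## 4. Comparison with numerical studies

The following TLP results are taken from Tables 1–3 of Kwon *et al.* (2024), for $p=300$, $q=10$, correlation $0.25$ and $m=n/2$.

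| $n$ | 500 | 1000 | 2000 |
|---|---|---|---|
| Frequency of the oracle on the path | 0.38 | 0.95 | 1 |
| Frequency of the true model, classification error | 0.15 | 0.33 | 0.43 |
| Mean FPS, classification error | 1.87 | 2.44 | 3.31 |
| Mean FPS, regression error | 1.15 | 0.66 | 0.48 |

The slow growth in the third row is what Theorem 1 leads one to expect. For the SCAD, the frequency of the true model in their Table 3 never exceeds 0.42, in line with Theorem 2. The comparison is only qualitative. Their paths stop at 50 variables, and their penalty constants do not satisfy (P1) or (P2) exactly.

## 5. Concluding remarks

Having the oracle on the path does not mean that classification error will select it. The outcome is governed by a Gaussian process whose form depends on whether variables enter the path by jumps or continuously. Our results assume a fixed number of signals and, under (P1), global minimizers. They do not cover values of $a$ between the ranges of Remark 1 and (P2). We have bounded $\varpi$ but have not computed it.

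## Appendix

Inequalities between random quantities hold with probability tending to one, uniformly in the stated indices. We write $\varepsilon_n$ for a bound of the form $n^{-c}$. It absorbs powers of $\log n$, and $p^{-c}\ell^C\le\varepsilon_n$. Let $\bar\Phi$ be the standard normal tail function.

Gaussian concentration and a union bound over supports give, for unit vectors $x,x'$ with at most $3\kappa$ nonzero entries,
$$|x^T(\hat\Sigma-\Sigma)x'|+|x^T(\hat\Omega-\Omega)x'|+|x^T(\hat\mu_i-\mu_i)|+|n_i/n-\pi_i|\le C\sqrt{\kappa\ell/n}\le\varepsilon_n.\tag{A.1}$$

**Lemma 3.** *(a) For affine functions $h,h'$ of $V$,*
$$\mathcal E(h)=g_0\|h\|^2/4+O(\|h\|^3),\qquad \mathcal E(h)\ge c\min\{\|h\|^2,1\}.$$
*The probability that their rules disagree is at most $C\|h-h'\|$ and equals $g_0\mathbf E|h-h'|+O(\|h\|^2+\|h'\|^2)$. A rule (2.2) with $\theta^T\beta\le0$ has $\mathcal E\ge c$.*

*(b) We have $\|h(\hat\beta^{\rm OR})\|=O_P(n^{-1/2})=o_P(\delta)$. For $\|d\|_0\le2\kappa$ and $\|d\|\le c$,*
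$$\|h(\hat\beta^{\rm OR}+d)-h(\hat\beta^{\rm OR})-\omega V^Td\|\le C(\varepsilon_n+\|d\|)\|d\|.$$

**Proof.** (a) Since $\mathbf P(Y=1\mid X)=1/(1+e^{-U})$, the excess error is $\mathbf E\int_0^{-h}\tanh(x/2)g(x)dx$. The disagreement probability is $\mathbf E|\int_{-h}^{-h'}g|$. The bounds follow because $g$ is positive, bounded and Lipschitz, and $h$ is Gaussian. If $\theta^T\beta\le0$, the error is at least $\min\{\pi_0,\pi_1\}$, which exceeds the Bayes error.

(b) The population version of $h(\beta)$ is
$$\bar h(\beta)=\frac{\Delta^2V^T\beta}{\theta^T\beta}+\log\frac{\pi_1}{\pi_0}\Big\{\frac{\Delta^2\beta^T\Sigma\beta}{(\theta^T\beta)^2}-1\Big\}.$$
The expression in braces attains its minimum, zero, at $\beta^{\rm OR}$, and $V^T\beta^{\rm OR}=0$. So $\bar h(\beta^{\rm OR})=0$, with derivative $d\mapsto\omega V^Td$. Near $\beta^{\rm OR}$ the second derivative of $\bar h$ is bounded, and by (A.1) the derivative of $h-\bar h$ is $O(\varepsilon_n)$ on sparse vectors. This proves the expansion. The first claim is the delta method in the fixed dimension $q$. □

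**Reduction to the noise variables.** Let $\Pi=\Sigma_{\mathcal{SS}}^{-1}\Sigma_{\mathcal{SN}}$ and $W=(X-\bar\mu)_{\mathcal N}-\Pi^T(X-\bar\mu)_{\mathcal S}$. Since $\theta_{\mathcal N}=\Pi^T\theta_{\mathcal S}$, the vector $W$ is $N(0,\Gamma)$ and independent of $(X_{\mathcal S},Y)$, where $\Gamma=\Sigma_{\mathcal{NN}}-\Sigma_{\mathcal{NS}}\Pi$. By (C1), the eigenvalues of $\Gamma$ lie in $[\rho,b]$, and
$$\Gamma_{jj}\le1,\qquad\sum_j(1-\Gamma_{jj})\le C,\qquad\max_j\sum_l|\Gamma_{jl}|^\alpha\le C.$$

Code the two classes by $n/n_1$ and $-n/n_0$, and let $r$ be the residual vector of this response on $(1,Z_{\mathcal S})$. Then $\hat\sigma^2=\|r\|^2/n=\sigma^2+O_P(n^{-1/2})$, where $\sigma^2=1/(\pi_0\pi_1\omega)$. Let $\mathbf W$ be the training matrix of $W$, and put
$$\xi=\mathbf W^Tr/\|r\|,\qquad G=\hat\Omega_{\mathcal{NN}}-\hat\Omega_{\mathcal{NS}}\hat\Omega_{\mathcal{SS}}^{-1}\hat\Omega_{\mathcal{SN}}.$$
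Conditioning on the signal variables and the classes shows that $\xi\sim N(0,\Gamma)$ and $nG=\xi\xi^T+H$, where $H$ is an independent ${\rm Wishart}(n-q-2,\Gamma)$ matrix. The bound (A.1) also holds for $G-\Gamma$.

For $v\in\mathbb R^{\mathcal N}$, let $\beta[v]$ have noise part $\hat\sigma v/\sqrt n$, with its signal part fitted by least squares. Put $t=\lambda\sqrt n/\hat\sigma$. Apart from the signal penalties and a constant, $L_\lambda(\beta[v])$ is $\hat\sigma^2/n$ times
$$v^TGv/2-\xi^Tv+\sum_jJ_t(|v_j|).\tag{A.2}$$
For sparse $v$, (A.1) gives $\beta[v]-\hat\beta^{\rm OR}=(\sigma/\sqrt n)\{(-\Pi v,v)+O(\varepsilon_n\|v\|)\}$. Also $V^T(-\Pi v,v)=W^Tv$ and $\omega\sigma/\sqrt n=\delta/\sqrt{s_n}$. Hence, for $\|v\|_0\le\kappa$ and $\|v\|^2\le s_n(\log n)^3$, Lemma 3 gives
$$\big\|\{h(\beta[v])-h(\hat\beta^{\rm OR})\}/\delta-W^Tv/\sqrt{s_n}\big\|\le\varepsilon_n.\tag{A.3}$$

**The large noise scores.** Put $\bar k=\max\{k_n,1\}(\log n)^{3/4}=o(\kappa)$. Define $t_0$ by $2p\bar\Phi(t_0)=\bar k$, and let $t_1^2=t_0^2+1$. Then $t_0^2\sim2\ell$. Let $\mathcal T(t)=\{j:|\xi_j|>t\}$ and $\mathcal T=\mathcal T(t_0)$.

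Fix small constants $c_0,\nu>0$ and put $\eta=p^{-c_0}$. Call distinct $j,l$ *neighbors* if $|\Gamma_{jl}|>\eta$, and call $j$ *deficient* if $\Gamma_{jj}<1-\eta$. There are at most $C/\eta$ deficient indices, and each index has at most $C/\eta$ neighbors. Obtain $\Gamma^\circ$ from $\Gamma$ by setting the off-diagonal entries of non-neighbors to zero and the non-deficient diagonal entries to one. Then $\Gamma-\Gamma^\circ$ has operator norm at most $C\eta^{1-\alpha}\le p^{-c}$.

Let $\mathcal T_0$ consist of the non-deficient $j\in\mathcal T$ such that $|\xi_j|\le(1+\nu)t_0$ and every neighbor $l$ has $|\xi_l|\le(1-\rho/4)t_0$. In particular, $\Gamma^\circ_{\mathcal T_0\mathcal T_0}$ is the identity.

**Lemma 4.** *We have $\max_j\xi_j^2\le C\ell$, $\;|\mathcal T\setminus\mathcal T_0|\le p^{-c}\bar k$, and $\sum_j(\xi_j^2-t_0^2)_+=O_P(\bar k)$. Let $k'=\bar k$, or $k'=k_n$ if $k_n\to\infty$. If $2p\bar\Phi(t)\sim uk'$ and $2p\bar\Phi(t')\sim u'k'$ for fixed $0<u\le u'$, then in probability*
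$$\frac{|\mathcal T(t)|}{k'}\to u,\qquad \frac\ell{k'}\sum_j(|\xi_j|-t)_+(|\xi_j|-t')_+\to u\Big(1+\frac12\log\frac{u'}u\Big).$$

**Proof.** The first and third claims follow from normal tail bounds. Since ${\rm Var}(\xi_j\pm\xi_l)\le4-2\rho$,
$$\mathbf P\{|\xi_j|>t_0,\ |\xi_l|>(1-\rho/4)t_0\}\le4\exp\{-(1+\rho/4)t_0^2/2\}.$$
Summing over the at most $Cp/\eta$ neighboring pairs gives $p^{-c}\bar k$ when $c_0$ is small. Deficient indices and those with $|\xi_j|>(1+\nu)t_0$ also contribute at most $p^{-c}\bar k$ in expectation. Markov's inequality gives the second claim.

For a standard normal $\xi_0$, the law of $t(|\xi_0|-t)$ given $|\xi_0|>t$ tends to the standard exponential law, with all moments. Also $t(t-t')\to\log(u'/u)$ and $t^2\sim2\ell$. Since $\eta\ell\to0$ and there are $o(p)$ deficient indices, the expectations converge to the stated limits.

By Gebelein's (1941) inequality, functions of two jointly normal variables have correlation at most the absolute correlation of those variables. So the variance of each sum is at most $C$ times the sum of the variances of its terms. After normalization this is $O(1/k')$. □

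Suppose that $v,v'$ are as in (A.3) and lie within $\varepsilon_n\sqrt{s_n}$ of vectors supported on $\mathcal T$ with entries $O(\sqrt\ell)$. By Lemma 4 we may replace $\mathcal T$ by $\mathcal T_0$, and so
$$\|h(\beta[v])-h(\beta[v'])\|/\delta=\|v-v'\|/\sqrt{s_n}+O(\varepsilon_n).\tag{A.4}$$

### Proof of Lemma 1

Choose $\lambda_0\in\Lambda$ with $\lambda_0\sim1/\log n$.

**Step 1: Near values.** Let $\lambda$ be near. By Lemma 3(a), we can write $\hat\beta^\lambda=\varphi(\beta^{\rm OR}+d)$ with $\varphi>0$ and $\theta^Td=0$. Then $h_\lambda-\mathbf Eh_\lambda=\omega V^Td$, so $\|d\|^2\le C\delta^2(\log n)^{0.7}$. Thus all signals are selected. The inequality $L_\lambda(\hat\beta^\lambda)\le0$ gives $\varphi\le C$, and stationarity gives
$$J'_\lambda(|\hat\beta_j^\lambda|)=|1-\varphi||\theta_j|+o(1),\qquad j\in\mathcal S.$$

Under (P1) the left side is zero, so $\varphi\to1$. Under (P2) we have $|\hat\beta_{j_1}^\lambda|>|\hat\beta_{j_0}^\lambda|$ and $J'_\lambda$ is non-increasing, so (C4) again forces $\varphi\to1$. Therefore $\|\hat\beta^\lambda-\hat\beta^{\rm OR}\|\to0$, and $v=\sqrt n\hat\beta^\lambda_{\mathcal N}/\hat\sigma$ satisfies
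$$\|v\|^2\le Cs_n(\log n)^{0.7}.\tag{A.5}$$

**Step 2: Approximating the objective under (P1).** A minimizer that selects all signals is the LSE on $\mathcal S\cup\mathcal A$, where $\mathcal A$ maximizes
$$F_t(\mathcal A)=Q(\mathcal A)-t^2|\mathcal A|,\qquad Q(\mathcal A)=\xi_{\mathcal A}^TG_{\mathcal{AA}}^{-1}\xi_{\mathcal A},\qquad|\mathcal A|\le\kappa-q.$$
All signals are selected when $\lambda\le\lambda_0$. Indeed, for $d=\hat\beta^\lambda-\beta^{\rm OR}$, optimality and (A.1) give $c\|d\|^2-\varepsilon_n\|d\|\le q\lambda^2/2$. Since $Q(\mathcal A)\le C\ell|\mathcal A|$, we also get $\hat\beta^{\lambda_0}=\hat\beta^{\rm OR}$.

Define $Q^\circ$ and $F_t^\circ$ with $\Gamma^\circ$ in place of $G$. They are additive over the connected components of $\mathcal A$ in the neighbor graph, a device used by Ji and Jin (2012). Call a connected set *exceptional* unless it is a non-deficient singleton, and put
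$$\Upsilon=\sum_{\mathcal B\ {\rm exceptional}}\{Q^\circ(\mathcal B)-3t_0^2|\mathcal B|/4\}_+ .$$
Each $Q^\circ(\mathcal B)$ is at most $1+o(1)$ times a chi-square variable with $|\mathcal B|$ degrees of freedom. As $x_+\le Ce^{0.45x}$, a term with $|\mathcal B|=i$ has mean at most $C^ie^{-it_0^2/3}$. There are at most $C/\eta$ exceptional singletons and $p(C/\eta)^i$ connected sets of size $i\ge2$. Hence $\Upsilon\le p^{-c}\bar k$ when $c_0$ is small.

Let $\mathcal A_2$ be the union of the exceptional components of $\mathcal A$, and let $\mathcal A_1=\mathcal A\setminus\mathcal A_2$. For $t\ge t_0$,
$$F_t^\circ(\mathcal A)\le\sum_{j\in\mathcal A_1}(\xi_j^2-t^2)-t_0^2|\mathcal A_2|/4+\Upsilon.\tag{A.6}$$
It follows that
$$\log\sum_{\mathcal A}e^{3F^\circ_{t_0}(\mathcal A)+|\mathcal A|}\le3\Upsilon+\sum_j\log\big(1+e^{1+3(\xi_j^2-t_0^2)}+e^{1-3t_0^2/4}\big)=O_P(\bar k),$$
since each summand has mean $O(\bar\Phi(t_0))$. The weights $x_{\mathcal A}=2\bar k\log n-3F_{t_0}^\circ(\mathcal A)$ therefore satisfy
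$$|\mathcal A|\le x_{\mathcal A}\le C\kappa\ell,\qquad\sum_{\mathcal A}e^{-x_{\mathcal A}}\le1/n.$$

Let $Q^\Gamma(\mathcal A)=\xi_{\mathcal A}^T\Gamma_{\mathcal{AA}}^{-1}\xi_{\mathcal A}$. Given $\xi$, the ratio $\Xi_{\mathcal A}=Q^\Gamma(\mathcal A)/\xi_{\mathcal A}^TH_{\mathcal{AA}}^{-1}\xi_{\mathcal A}$ is chi-square with $n-q-1-|\mathcal A|$ degrees of freedom (Muirhead, 1982, Theorem 3.2.12). It deviates from its mean by more than $2\sqrt{nx}+2x$ with probability at most $2e^{-x}$ (Laurent and Massart, 2000). The weights depend only on $\xi$, so we may use $x=x_{\mathcal A}$ for all $\mathcal A$ simultaneously.

The Sherman–Morrison formula gives $Q=nQ^\Gamma/(\Xi_{\mathcal A}+Q^\Gamma)$. Using $Q^\Gamma\le C\ell|\mathcal A|$, $|\mathcal A|\le\sqrt{\kappa x_{\mathcal A}}$ and (C2), we obtain
$$|Q(\mathcal A)-Q^\circ(\mathcal A)|\le C\ell|\mathcal A|\big(\sqrt{x_{\mathcal A}/n}+\ell\kappa/n+p^{-c}\big)\le\varepsilon_nx_{\mathcal A}.\tag{A.7}$$

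**Step 3: Best subsets are almost nested.** Let $t\ge t_1$ and let $\mathcal A$ maximize $F_t$. We have $F_t(\mathcal A)\ge0$ and $x_{\mathcal A}\le2\bar k\log n-3F_t^\circ(\mathcal A)$, so (A.7) implies $x_{\mathcal A}\le C\bar k\log n$. The same bound holds for the competitor $\mathcal T(t)\cap\mathcal T_0$, because its $F_t^\circ$ is nonnegative. By Lemma 4, that value is at least $\sum_j(\xi_j^2-t^2)_+-\varepsilon_n\bar k$. Comparing the two sets through (A.6) and (A.7) gives
$$\sum_{j\in\mathcal A_1\triangle\mathcal T(t)}|\xi_j^2-t^2|+|\mathcal A_2|\le w^2\bar k,\tag{A.8}$$
where $w=n^{-c}$. We take $c$ small enough that $w\gg\ell/\sqrt n$. Thus $\mathcal A$ and $\mathcal T(t)$ differ in at most $w\bar k$ indices outside $\mathcal I_t=\{j:|\xi_j^2-t^2|\le w\}$.

For non-neighbors, the joint density of $(\xi_j,\xi_l)$ on $\{\xi_j^2,\xi_l^2\le C\ell\}$ is at most $C$ times the standard bivariate normal density. So the number of pairs in $\mathcal T_0$ with $|\xi_j^2-\xi_l^2|\le4w$ has mean at most $Cw\bar k^2$, and is at most $\sqrt w\bar k^2$ by Markov's inequality. Consequently $|\mathcal I_t|\le1+\varepsilon_n\bar k$ for all $t\ge t_1$.

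If $|\mathcal I_t|=1$, let $\mathcal T'$ be $\mathcal T(t)$ modified to agree with $\mathcal A$ on $\mathcal I_t$. Otherwise $|\mathcal I_t|\le\varepsilon_n\bar k$, and we let $\mathcal T'=\mathcal T(t)$. In both cases $\mathcal T'\subseteq\mathcal T$ consists of the indices of the $|\mathcal T'|$ largest $|\xi_j|$, and $|\mathcal A\triangle\mathcal T'|\le\varepsilon_n\bar k$. In particular $|\mathcal A|\le2\bar k<\kappa-q$.

Let $v$ be the fit on $\mathcal A$, and let $v'=\xi1_{\mathcal A\cap\mathcal T_0}$. The vector $(\xi-\Gamma^\circ v')_{\mathcal A}$ vanishes on $\mathcal T_0$. It has at most $\varepsilon_n\bar k$ other entries, each $O(\sqrt\ell)$. Since $G_{\mathcal{AA}}(v-v')_{\mathcal A}=(\xi-Gv')_{\mathcal A}$, we get
$$\|v-\xi1_{\mathcal T'}\|^2\le\varepsilon_n\bar k\ell.\tag{A.9}$$

At $t=t_1$, the maximizer has $Q\ge t_1^2|\mathcal A|\ge c\bar k\ell$. The value $Q=v^TGv$ at a maximizer is non-increasing in $t$. So $t<t_1$ implies $\|v\|^2\ge cs_n(\log n)^{3/4}$, and by (A.5) such a $\lambda$ is not near.

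**Step 4: Labels under (P1).** If $k_n<1/\log n$, then $\mathcal A=\mathcal T'$, and a nonempty $\mathcal A$ has $\|v\|^2\ge c\ell\ge cs_n\log n$. Every near fit is then the oracle. Take $\Lambda^*$ to be the values giving the oracle, all with label zero.

Otherwise, let $\Lambda^*$ consist of the grid values with $t\ge t_1$ that select all signals, and put $u_\lambda=|\mathcal A|/k_n$. The bound in (A.9) is now at most $\varepsilon_ns_n$. The sets $\mathcal T'$ are nested. For two of them whose sizes differ by $i$, the squared distance between the vectors $\xi1_{\mathcal T'}$ lies in $[it_0^2,Ci\ell]$, and by Lemma 4 it equals $it_0^2+O_P(\bar k)$.

If $k>0$, then $\bar k=o(s_n)$ and $k_nt_0^2\sim s_n$. If $k=0$, bounded labels are eventually zero. So (A.3) and (A.4) give (a), (b), (d) and the second sentence of (c).

It remains to show that the labels fill $\mathcal U$. For $t^2\asymp\ell$, the grid spacing in $t^2$ is $O(\ell/\sqrt n)=o(w)$. If $k=\infty$, Lemma 4 and monotonicity give
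$$u_\lambda=2p\bar\Phi(t)/k_n+o_P(1)\tag{A.10}$$
uniformly on bounded sets, which suffices. If $k<\infty$, then $\varepsilon_n\bar k<1$. Hence $\mathcal T=\mathcal T_0$, and the values $\xi_j^2$, $j\in\mathcal T$, are more than $4w$ apart. Each gap between values above $t_1^2$ contains a grid value with $\mathcal I_t$ empty, at which $\mathcal A=\mathcal T(t)$. Every fixed size therefore occurs.

**Step 5: Small $\lambda$ under (P2).** Put $\gamma=1/(a-1)$ for the SCAD and $\gamma=1/a$ for the MCP. Then $J_\lambda(|x|)+\gamma x^2/2$ is convex, and $\gamma<\rho$. By (A.1), both $L_\lambda$ and (A.2) are uniformly strongly convex on coordinate subspaces of dimension $2\kappa$. So a stationary point with fewer than $\kappa$ nonzero entries is $\hat\beta^\lambda$. Conversely, admissible fits are stationary.

Let $\lambda^*=|\hat\beta_{j_0}^{\rm OR}|/a$. Suppose that $\lambda\le\lambda^*/2$ and $t\ge t_1$. Define
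$$v_j^*(t)=\chi\,{\rm sign}(\xi_j)(|\xi_j|-t)_+,\qquad\tilde v=v^*(t)1_{\mathcal T_0}.$$
Let $z$ equal zero on $\mathcal T\setminus\mathcal T_0$ and $\xi-\Gamma^\circ\tilde v$ elsewhere. For small $\nu$, it is a subgradient of the penalty at $\tilde v$:

- On $\mathcal T_0$, we have $z_j=\xi_j-\tilde v_j$, which is the scalar thresholding equation.
- On neighbors of $\mathcal T_0$, we have $|z_j|\le(1-\rho/4+C\nu)t_0\le(1-\rho/8)t_0$.
- At the remaining indices, $|z_j|\le\min\{|\xi_j|,t_0\}$.

The corresponding subgradient of (A.2) is
$$G\tilde v-\xi+z=(G-\Gamma^\circ)\tilde v-\xi1_{\mathcal T\setminus\mathcal T_0}.$$
By Lemma 4, $\|\tilde v\|^2\le C\bar k/\ell$, so this vector has squared norm at most $\varepsilon_n\bar k/\ell$ on any $2\kappa$ coordinates. Let $v$ minimize (A.2) subject to $\|v\|_0\le\kappa-q$. Strong convexity gives
$$\|v-\tilde v\|^2+\sum_{j:v_j\ne0}(\xi-Gv-z)_j^2\le\varepsilon_n\bar k/\ell\le\varepsilon_ns_n.\tag{A.11}$$

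Fix $x>0$. If $v_j\ne0$, then $|(\xi-Gv)_j|=J'_t(|v_j|)\ge t-|v_j|$. Hence each selected $j$ with $|\xi_j|\le t-x/t_0$ contributes at least $x^2/(2t_0^2)$ to (A.11). So does each unselected $j\in\mathcal T_0$ with $|\xi_j|>t+x/t_0$. Therefore
$$|\mathcal T(t+x/t_0)|-\varepsilon_n\bar k\le\|v\|_0\le|\mathcal T(t-x/t_0)|+\varepsilon_n\bar k.\tag{A.12}$$
The size constraint is thus inactive. The signal entries of $\beta[v]$ exceed $a\lambda$ in absolute value, so $\beta[v]$ is stationary and equals $\hat\beta^\lambda$. At $\lambda_0$ we have $v=0$.

Give these values the labels $u_\lambda=\|v^*(t)\|^2/s_n$. Coordinatewise monotonicity gives $\|v^*(t)-v^*(t')\|^2\le s_n|u_\lambda-u_{\lambda'}|$. By Lemma 4 and monotonicity, (A.10) holds and the normalized squared distances converge, uniformly on bounded sets, to the last line of (3.1). With (A.4) and (C3), this proves (b) and (c) on $[0,\infty)$. Letting $x\downarrow0$ in (A.12) proves (d) there.

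A near value with $t<t_1$ would have $\hat\beta^\lambda=\beta[v]$ and $\|\xi-Gv\|_\infty<t_1$. Then $\|v^*(t_1)\|\le\chi\|(Gv)_{\mathcal T}\|\le C\|v\|$. Lemma 4 would give $\|v\|^2\ge cs_n(\log n)^{3/4}$, contradicting (A.5).

**Step 6: Large $\lambda$ under (P2).** Let $\hat x$ and $x$ be the $j_0$th columns of $\hat\Omega_{\mathcal{SS}}^{-1}$ and $\Omega_{\mathcal{SS}}^{-1}$, padded with zeros. For $\lambda^*/2<\lambda\le\lambda^*+c$ with $c$ small, we claim that
$$\hat\beta^\lambda=\hat\beta^{\rm OR}-f_\lambda\,{\rm sign}(\hat\beta_{j_0}^{\rm OR})\hat x,\qquad f_\lambda=\frac{\gamma a(\lambda-\lambda^*)_+}{1-\gamma\hat x_{j_0}}.$$
The denominator is bounded away from zero, since $x_{j_0}\le1/\rho$. Coordinate $j_0$ satisfies its stationarity equation $f_\lambda=\gamma(a\lambda-|\hat\beta_{j_0}^\lambda|)_+$. The other signals exceed $a\lambda$ and have zero gradient. The noise gradients are at most $\varepsilon_n+Cf_\lambda<\lambda$. This proves the claim.

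By (C4), $x$ is not parallel to $\beta^{\rm OR}$, so $\|V^Tx\|$ is a positive constant. Lemma 3(b) then gives $\|h_\lambda-h_{\lambda_0}\|\asymp f_\lambda$. For a near value, Step 1 gives
$$\lambda-|\hat\beta_{j_0}^\lambda|/a\le J'_\lambda(|\hat\beta_{j_0}^\lambda|)=o(1).$$
So $\lambda\le\lambda^*+o(1)$, and hence $\lambda\le\lambda^*+\delta\log n$.

Let $\Lambda^*$ consist of the grid values with $t\ge t_1$ and $\lambda\le\lambda^*+\delta\log n$. For $\lambda>\lambda^*/2$, put $u_\lambda=-(\omega f_\lambda\|V^Tx\|/\delta)^2$. These labels fill $(-\infty,0]$, because the grid spacing is $O(n^{-1/2})=o(\delta)$. Finally, $V^Tx$ depends only on $X_{\mathcal S}$ and so is independent of $W$. Lemma 3(b) and (A.3) now give the first two lines of (3.1) and the remaining assertions. □

### Proof of Lemma 2

We condition on the training sample. Passing to subsequences, we may assume that the conclusions of Lemma 1 hold almost surely.

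First, we localize $\hat\lambda$. Since $g$ is bounded, a rule with excess error $\mathcal E$ disagrees with the Bayes rule with probability at most $C\mathcal E^{1/2}$. Bernstein's inequality and a union bound give, for all admissible $\lambda$,
$$\hat R(\lambda)-\hat R(\lambda_0)\ge\mathcal E_\lambda/2-C(\log n/m)^{2/3}.\tag{A.13}$$
Hence $\hat\lambda$ is near and belongs to $\Lambda^*$.

Second, we prove tightness. Put $\mathbb M(\lambda)=\{\hat R(\lambda)-\hat R(\lambda_0)\}/e_m$ and $\mathbb G=\mathbb M-\mathbf E\mathbb M$. For $N$ pairs with $\|h_\lambda-h_{\lambda'}\|\le\delta x$, Lemma 3(a) and Bernstein's inequality give
$$\mathbf E\max|\mathbb G(\lambda)-\mathbb G(\lambda')|\le C\{\sqrt{x\log2N}+m^{-1/3}\log2N\}.$$
Choose a representative in each occupied dyadic interval of labels. Chain down to intervals of length $1/n$, and then take one last step to the at most $n^b$ grid values. By Lemma 1(b), for $1/n\le x\le M\le2(\log n)^3$,
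$$\mathbf E\sup_{|u_\lambda|,|u_{\lambda'}|\le M,\ |u_\lambda-u_{\lambda'}|\le x}|\mathbb G(\lambda)-\mathbb G(\lambda')|\le Cx^{1/4}\sqrt{\log(4M/x)}+\varepsilon_n.\tag{A.14}$$
Taking $x=M=2^i$ and summing over $i$ shows that $\sup_{\Lambda^*}|\mathbb G(\lambda)|/(1+|u_\lambda|)^{1/2}=O_P(1)$. Lemmas 1 and 3 give $\mathbf E\mathbb M(\lambda)\ge c|u_\lambda|-o(1)$. Thus, uniformly on $\Lambda^*$,
$$\mathbb M(\lambda)\ge c|u_\lambda|-O_P(1).\tag{A.15}$$
Since $\mathbb M(\hat\lambda)\le0$, the label $u_{\hat\lambda}$ is tight.

Third, we identify the limit. On bounded labels, Lemmas 1 and 3 give $\mathcal E_\lambda/e_m=|u_\lambda|+o(1)$. The variable $h_\lambda-h_{\lambda'}$ is Gaussian with mean $o(\delta)$, so
$${\rm Var}\{\mathbb M(\lambda)-\mathbb M(\lambda')\}=\frac{g_0\sqrt{2/\pi}\,\delta}{me_m^2}D(u_\lambda,u_{\lambda'})^{1/2}+o(1).$$
The prefactor equals one by the definition of $\delta$. Each summand of $\mathbb M$ is $O(m^{-1/3})$, so the Lindeberg theorem gives finite-dimensional convergence. Equicontinuity follows from (A.14).

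Since $D(u,u')\le|u-u'|$, the same chaining shows that $\mathbb B$ has a continuous version with $\mathbb B(u)=O(|u|^{1/2})$ at infinity. The minimum is therefore attained. A continuous Gaussian process on a $\sigma$-compact metric space with nondegenerate increments has almost surely at most one minimizer (Kim and Pollard, 1990, Lemma 2.6). By (A.14), a point of $\mathcal U$ closest to $u_{\hat\lambda}$ minimizes $\mathbb M(\lambda(\cdot))$ up to $o_P(1)$. Tightness and the argmax theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2) give $u_{\hat\lambda}\Rightarrow\tau$. □

### Proof of Theorem 1

The limits in (a) and (b) follow from Lemmas 1(d) and 2, using self-similarity in (b).

We next show that $\tau\ne0$ whenever $\mathcal U\supseteq[0,\infty)$, for either choice of $D$. The triangle inequality gives $0\le{\rm Cov}\{\mathbb B(u),\mathbb B(u')\}\le\sqrt u$ for $0<u<u'$. So the standard normal variables $2^{i/4}\mathbb B(2^{-i})$ have correlations at most $2^{-|i-j|/4}$. By Gebelein's inequality, the number of the first $N$ that fall below $-1$ has variance $O(N)$, while its mean is $N\bar\Phi(1)$. Almost surely one of them falls below $-1$, and the minimum is then negative.

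For (c), note that $k_n^{-3}\asymp m^2(\log p)^3/n^3$. If $k_n\to0$, then ${\rm FPS}_{\hat\lambda}=k_nu_{\hat\lambda}=o_P(1)$. All signals are selected, so the fit is the oracle. Otherwise, $k_n\to k>0$ along a subsequence. There the limiting probability of the oracle is zero if $k=\infty$, and at most $\mathbf P\{\mathbb B(1)>-k^{-3/4}\}<1$ if $k<\infty$. □

### Proof of Theorem 2

The joint limit follows from Lemmas 1 and 2, and $\tau\ne0$ almost surely by the preceding proof. By Lemma 1(b), the oracle can only have labels tending to zero, so its probability vanishes. By Lemma 1(d), the probability of the true model tends to $\mathbf P(\tau<0)$.

To see that $\varpi>0$, put $\Theta=\mathbb B(-4)-\mathbb B(-1)$, which is standard normal. Its covariance with $\mathbb B(-4)$ is one. For $u\ge0$, its covariance with $\mathbb B(u)$ is
$$(1-\sqrt{4+u}+\sqrt{1+u})/2\in[0,1/2].$$
Condition on the component of $\mathbb B$ independent of $\Theta$. As $\Theta\to-\infty$, the objective at $-4$ is $\Theta+O(1)$, while its minimum over $u\ge0$ is at least $\Theta/2-O(1)$. Hence $\varpi>0$.

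For the upper bound, define $\mathbb B'$ by replacing the last line of (3.1) with $(\sqrt{u'}-\sqrt u)^2$. This process is symmetric under $u\mapsto-u$, and the minimizer of $\mathbb B'(u)+|u|$ is almost surely unique and nonzero. It is therefore negative with probability $1/2$.

Given their values at finitely many negative points, $\mathbb B$ and $\mathbb B'$ have the same conditional means and variances at positive points. By the triangle inequality, the conditional covariances of $\mathbb B$ are no larger. Slepian's (1962) inequality states that, for fixed means and variances, the probability that Gaussian variables all exceed given levels is non-decreasing in their covariances. Applying it conditionally and passing to dense sets gives $\varpi\le1/2$. □

### Proof of Theorem 3

Here $k_n=n^{1/3+o(1)}$. Summing (A.13), and then (A.15), over the folds shows that the selected value has a tight label in every fold. By (A.10) and $\hat\sigma=\sigma+O_P(n^{-1/2})$, bounded labels in all folds equal $2p\bar\Phi(\lambda\sqrt n/\sigma)/k_n+o_P(1)$.

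First, we show that the $K$ processes in Lemma 2 are asymptotically independent. Call an observation *borderline* if $|U|\le\delta\log n$. For each training set, let $r'$ be the vector of population residuals with the borderline entries set to zero. Put $\xi'=\mathbf W^Tr'/(\sigma\sqrt n)$. The borderline fraction is $O_P(\delta\log n)$, so
$$\big\|r/\|r\|-r'/(\sigma\sqrt n)\big\|\le\varepsilon_n.$$
Since $\mathbf W$ is independent of both vectors and $p$ is polynomial in $n$, we get $\|\xi-\xi'\|_\infty\le\varepsilon_n$.

Fix $u>0$ and let $2p\bar\Phi(t)=uk_n$. Define
$$h'_u=\delta s_n^{-1/2}\sum_jW_j\xi'_jI(|\xi'_j|>t).$$
Lemma 4, (A.3) and (A.9) give $\|h_{\lambda(u)}-h'_u\|=o_P(\delta)$. By Lemma 3(a), replacing $h_{\lambda(u)}$ by $h'_u$ and $h_{\lambda_0}$ by zero changes $\mathbb M(\lambda(u))$ by $o_P(1)$. After this replacement only borderline validation points contribute, because $|h'_u|<\delta\log n$ at every validation point.

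Now condition on which observations are borderline and on the values of all the others. The functions $h'_u$ of every fold are then fixed. The borderline observations are independent and identically distributed, and each fold contains $(1+o_P(1))m\mathbf P(|U|\le\delta\log n)$ of them. The $K$ sums are thus conditionally independent, with the limiting means and covariances found in Lemma 2. The conditional Lindeberg theorem and (A.14) give joint convergence to independent copies.

The selected label therefore converges to the minimizer of $\sqrt K\mathbb B(u)+Ku$, which has the law of $K^{-2/3}\tau$ and lies in $(0,\infty)$. Hence $t^2=\{2(\zeta-1/3)+o_P(1)\}\log n$. Refitting multiplies $t^2$ by $K/(K-1)+o_P(1)$, so the full-sample threshold $\tilde t$ satisfies
$$2p\bar\Phi(\tilde t)=n^{(K/3-\zeta)/(K-1)+o_P(1)}.$$

Finally, Steps 2–4 of the proof of Lemma 1 use no validation data. We may apply them to the full sample with $m$ as a free parameter. Choosing $m$ so that $k_n=n^z$, where $0<z<1/3$, shows that the fit with $2p\bar\Phi(t)=n^z$ has $(1+o_P(1))n^z$ false positives. Choosing $k_n=1$, (A.8) shows that the fit is the oracle when $2p\bar\Phi(t)\to0$ and $\lambda\le\lambda_0$. The size of the best subset is monotone in $t$, so both assertions follow. □
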